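# The Price of Selecting Marginal Effects: Sample-Size Bounds for Sparse Treatment Variant Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment variant aggregation (TVA) simplifies a factorial experiment with $M$ arms and $K$ policies by finding the dosage increments that have nonzero marginal effects. We ask how many units this step requires when at most $s\le 2^M$ marginals are nonzero. We assume a balanced design, homoskedastic Gaussian errors, nonzero marginals bounded away from zero, and a fixed number (at least two) of positive dosages per arm. We characterize the minimax sample size to within a factor of order $\log^2(es)$. When $s\to\infty$ and $\log s=o(M)$, it is of order $K(\log K+s^{\vartheta+o(1)})$ for a universal constant $\vartheta$. We prove that $1.084<\vartheta\le1.55$ and leave the exact value open. A polynomial-time procedure attains the upper bound, whereas the preconditioned LASSO of TVA needs at least of order $2^MK$ units even when $s=1$. If the other marginals may be arbitrarily small, testing a single marginal requires at least $Ks^{2-o(1)}$ units in the same regime.

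## 1. Introduction

A government that cross-randomizes several interventions, each at several dosages, usually expects most dosage changes to make no difference. It wants to find the few that matter, including those that matter only in combination. Before running the trial, it must decide how many units to enroll.

Banerjee et al. (2025) developed *treatment variant aggregation* (TVA) for such trials and applied it to an immunization experiment in Haryana. With $M$ arms and $R$ dosages per arm, counting zero, there are $K=R^M$ policies. TVA writes each policy's effect as a sum of marginal effects. It selects the nonzero marginals by LASSO after the Puffer transformation of Jia and Rohe (2015), and pools policies accordingly. The authors prove that the signs of the marginals are recovered from $n$ units when $K=O(n^\gamma)$ with $\gamma<1/2$. (We refer throughout to the arXiv version of their theory.)

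That guarantee does not improve when the number $s$ of nonzero marginals is small, although this is the case that motivates the method. Two questions follow. Can some procedure make the cost per policy depend mainly on $s$, and only weakly on the number of arms? If so, is the cost linear in $s$ up to logarithms, as it often is in sparse regression? Under balanced assignment and the error and effect-size assumptions of TVA, we show that the answers are yes and no.

A small example shows where linearity breaks. Take four active arms, each at a low or a high dosage, and let every policy's sample mean have variance $\tau^2$. We want the marginal of the all-high policy. If all 16 marginals are free, its estimate is an alternating sum of 16 means, with variance $16\tau^2$. This is one unit of variance per regressor.

Now set to zero the four marginals with exactly three arms low. The five policies with at least three arms low then form one pool, and the pool's mean enters the estimate with weight $-3$. The variance is
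$$\left(11+\tfrac95\right)\tau^2=12.8\,\tau^2,$$
although only 12 regressors remain. Both numbers multiply when the example is repeated on disjoint groups of arms, so the small excess becomes a power of $s$.

Our argument has three steps.

The first is to bound the largest variance inflation $V_M(s)$ that $s$ marginal regressors can produce. We prove that $V_M(s)\le s^{1.55}$ for every number of arms. A configuration built from the affine subspaces of $\mathbb F_2^5$ shows that the exponent cannot be lowered to $1.084$. We call the best exponent $\vartheta$.

The second is to show that not knowing the support costs little more. A procedure that ascends the Hasse diagram, testing each marginal on the policies below it, pays the inflation $V_M(s)$ only up to logarithms.

The third is a nearly matching lower bound for all procedures. Let $\sigma^2$ be the error variance and $c$ the minimal size of a nonzero marginal. For $s\le2^M$, the minimax sample size $n^\star$ satisfies
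$$\frac{\sigma^2K}{4c^2}\big(M+V_M(s)\big)\ \le\ n^\star\ \le\ K+\frac{128\,\sigma^2K}{c^2}\big(\log K+V_M(s)\log^2(es)\big). \tag{1.1}$$
For fixed $R$, $\sigma$ and $c$, the growth condition can therefore be relaxed to every $\gamma<1$ exactly when $s=K^{o(1)}$. We also show that the minimal effect size is needed for this rate. Without it, and with enough arms, the exponent of $s$ is at least 2.

To our knowledge, the dependence on sparsity has not been determined for this design. Venkateswaran et al. (2024) continue the TVA program by enumerating partitions of high posterior probability. Kramer, Kennedy and Opper (2026) obtain minimax rates when the treatment effects themselves are sparse, so that the regressors do not overlap. General limits on support recovery, such as those of Wainwright (2009) for Gaussian designs, take the conditioning of small sets of regressors as an input. Here that conditioning is the unknown. Work on sparse Möbius transforms (Kang et al., 2024; Erginbas et al., 2026) uses the same basis, but with chosen queries and either random supports or noiseless evaluations.

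The closest mathematical precedent is noisy population recovery (Wigderson and Yehudayoff, 2012; Lovett and Zhang, 2015). For that problem, De, Saks and Tang (2016) obtain a dimension-free polynomial dependence on sparsity. Their bound concerns a different norm and has a large exponent. We borrow from this literature the idea of isolating one support point with a few coordinates. Our induction on the number of arms is in the style of Kane and Tao (2017).

## 2. Selecting Sparse Marginal Effects

### 2.1. Overview and Setup

A policy is a vector $k\in\{0,\dots,R-1\}^M$, where $R\ge3$ and $M\ge1$. Its *treatment profile* is the set of arms with $k_i>0$. Write $a\preceq k$ if $a$ and $k$ have the same profile and $a_i\le k_i$ for all $i$. Write $a\prec k$ if in addition $a\ne k$. The marginal regressors of TVA are $X_a(k)=\mathbf 1\{a\preceq k\}$, and the mean outcome under policy $k$ is
$$\beta_k=\sum_a\alpha_aX_a(k).$$
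The control policy forms a profile of its own. Let $S_\alpha=\{a:\alpha_a\ne0\}$. Logarithms are natural unless a base is shown.

**Assumption 1 (Balanced Gaussian design).** Each policy is assigned to $n/K$ units. A unit's outcome is its policy's mean plus an independent $\mathcal N(0,\sigma^2)$ error.

The policy sample means $\bar y_k$ are then independent $\mathcal N(\beta_k,\tau^2)$ variables, with $\tau^2=\sigma^2K/n$.

**Assumption 2 (Sparsity and minimal effect size).** $|S_\alpha|\le s$, where $1\le s\le2^M$, and $|\alpha_a|\ge c>0$ for every $a\in S_\alpha$.

The *minimax sample size* $n^\star$ is the least positive multiple of $K$ at which some procedure returns $\operatorname{sign}(\alpha)$ with probability at least $3/4$, for every $\alpha$ satisfying Assumption 2. The procedure may know $s$, $c$ and $\sigma$.

Recovering $S_\alpha$ determines the pooled and pruned policies of TVA. Distinct supports can induce the same pools, so our lower bounds concern the marginals and not the partition alone.

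### 2.2. The Variance Inflation of a Sparse Model

Call $\{R-2,R-1\}^M$ the *top cube*, and let $k^{\rm top}=(R-1,\dots,R-1)$. Give the cube coordinates $z_i=k_i-(R-2)\in\{0,1\}$. If $a$ lies in the top cube, then $X_a$ vanishes outside the cube and equals the monomial $\prod_{i:a_i=R-1}z_i$ on it. Marginals supported on the top cube are therefore the coefficients of a multilinear polynomial.

For a multilinear polynomial $p$ in $M$ variables, let $\operatorname{lead}(p)$ be the coefficient of $z_1\cdots z_M$, and let $\|p\|^2=\sum_{z\in\{0,1\}^M}p(z)^2$. Define
$$V_M(s)=\max\left\{\frac{\operatorname{lead}(p)^2}{\|p\|^2}:\ p\ne0\text{ has at most }s\text{ monomials}\right\},\qquad \vartheta=\sup_{M\ge1,\ s\ge2}\frac{\log V_M(s)}{\log s}.$$
With no variables, $p$ is a constant and $V_0(s)=1$.

By the partitioned regression formula, $V_M(s)\tau^2$ is the largest variance of the least squares estimate of $\alpha_{k^{\rm top}}$ over known models with at most $s$ regressors from the top cube. Neither $V_M(s)$ nor $\vartheta$ depends on $R$.

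**Proposition 1.** *The exponent satisfies $1.084<\vartheta\le1.55$. For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that*
$$s^{\vartheta-\varepsilon}/C_\varepsilon\le V_M(s)\le s^\vartheta\qquad\text{whenever }M\ge C_\varepsilon\log s.$$
*The upper bound holds for every $M$.*

Proofs are collected in Appendix A.

### 2.3. Support Selection by Ascending the Hasse Diagram

A marginal affects only the policies at or above it. Suppose that we have correctly classified every marginal strictly below $k$. On the policies $x\preceq k$, the regression on $X_k$ and the marginals already selected is then correctly specified, and it has at most $s+1$ regressors.

> **Algorithm 1: Ascending selection**
>
> 1. Set $\widehat S=\emptyset$. Visit the policies in increasing order of $\sum_ik_i$.
> 2. At policy $k$, regress $\bar y_x$ on $X_k(x)$ and $\{X_a(x):a\in\widehat S,\ a\prec k\}$, using only the policies $x\preceq k$. Let $\widehat\alpha_k$ be the coefficient on $X_k$.
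> 3. If $|\widehat\alpha_k|>c/2$, add $k$ to $\widehat S$. Otherwise set $\widehat\alpha_k=0$.

The algorithm runs $K$ regressions and uses neither $s$ nor $\sigma$. Shi, Wang and Ding (2023) also select factorial effects in a forward order, working with orthogonal contrasts under effect heredity. Algorithm 1 places no restriction on where the nonzero marginals lie.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Algorithm 1 satisfies $\operatorname{sign}(\widehat\alpha)=\operatorname{sign}(\alpha)$ with probability at least $1-\delta$ whenever*
$$n\ge\frac{\sigma^2K}{c^2}\max\left\{16\log\frac{2K}\delta,\ \ 32V_M(s)\Big[\log(eM)\log(es)+\log\frac1\delta\Big]\right\}.$$

A direct union bound would multiply $V_M(s)$ by $\log K$. The proof avoids this product by showing that few of the $K$ regressions can have a large variance.

### 2.4. The Minimax Sample Size

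**Proposition 3.** *Under Assumptions 1 and 2, the bounds (1.1) hold.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold. Fix $R$, $\sigma$ and $c$, and let $M\to\infty$, with $s$ allowed to depend on $M$.*

1. *Suppose $s\to\infty$ and $\log s=o(M)$. There is a constant $C=C(R,\sigma,c)$ such that, for every $\varepsilon>0$ and all large $M$,*
$$C^{-1}K\big(\log K+s^{\vartheta-\varepsilon}\big)\le n^\star\le CK\big(\log K+s^{\vartheta+\varepsilon}\big).$$
2. *We have $n^\star=K^{1+o(1)}$ if and only if $s=K^{o(1)}$. In that case Algorithm 1 is sign consistent whenever $K=O(n^\gamma)$ for some $\gamma<1$.*

Taking $s=\lfloor2^{\sqrt M}\rfloor$ shows that no procedure can have a general guarantee of the form $n\ge Ks(\log K)^{O(1)}$.

**Remark 1.** The Puffer LASSO does not attain these rates. For a design of full column rank with $n>K$, it equals the soft-thresholded least squares estimate from the saturated regression (Rohe, 2014, Theorem 1). The saturated estimate of $\alpha_{k^{\rm top}}$ is an alternating sum over the top cube, so its variance is $2^M\tau^2$.

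Suppose $\alpha_{k^{\rm top}}=c$ is the only nonzero marginal. Thresholding cannot repair a wrong sign. Whatever the penalty, the success probability is therefore at most $\Phi(2^{-M/2}c/\tau)$, where $\Phi$ is the standard normal distribution function. Reaching $3/4$ requires $n\ge0.45\cdot2^M\sigma^2K/c^2$.

## 3. Hard Configurations

### 3.1. An Example from Affine Geometry

Label each policy in the top cube by the set $x\subseteq\{1,\dots,M\}$ of arms held at the lower dosage. The marginal labeled $F$ then has regressor $\mathbf 1\{x\subseteq F\}$, and $k^{\rm top}$ is labeled $\emptyset$.

Let $\mathcal F$ be a family of sets that contains $\emptyset$ and is closed under intersection. For $F\in\mathcal F$, let $\Pi_F$ consist of the sets $x$ whose smallest superset in $\mathcal F$ is $F$. These are the pools that TVA forms from the support $\mathcal F$. Put $\mu_F=\sum_{x\in\Pi_F}(-1)^{|x|}$.

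**Lemma 1.** *For every such family, $V_M(|\mathcal F|)\ge\sum_{F\in\mathcal F}\mu_F^2/|\Pi_F|$.*

The number $\mu_F$ is the Möbius function of $\mathcal F$ evaluated at $(\emptyset,F)$. Lattices of subspaces are a standard source of large Möbius functions (Stanley, 2012, Chapter 3). We also need the pools to be small, and affine subspaces over $\mathbb F_2$ meet both requirements.

**Example 1.** Index 32 arms by the points of $\mathbb F_2^5$. Let $\mathcal F$ consist of the empty set and all affine subspaces of dimension at most three. Then $\Pi_F$ consists of the sets whose affine span is $F$.

| Type of $F$ | Number | Pool size | $\mu_F$ | Contribution to the sum |
|---|---:|---:|---:|---:|
| Empty set | 1 | 1 | $1$ | 1 |
| Point | 32 | 1 | $-1$ | 32 |
| Line (2 points) | 496 | 1 | $1$ | 496 |
| Plane (4 points) | 1240 | 5 | $-3$ | 2232 |
| Solid (8 points) | 620 | 149 | $21$ | $>1835$ |

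There are $\binom{32}3/4=1240$ planes. A plane is spanned by itself and by each of its four triples.

There are 155 linear subspaces of dimension three, each with four cosets, which gives 620 solids. A solid contains 8 points, 28 lines and 14 planes. Its pool therefore has $256-(1+8+28+14\cdot5)=149$ members. The signs of all its subsets sum to zero, so $\mu_F=-(1-8+28-14\cdot3)=21$.

Summing the columns gives
$$V_{32}(2389)>4596>2389^{1.084}.$$

### 3.2. No Finite Configuration Is the Worst

One might hope to determine $\vartheta$ by finding the best finite example and taking its powers. This cannot succeed.

**Proposition 4.** *For every $M\ge1$ and $s\ge2$, we have $V_M(s)<s^\vartheta$.*

The proof starts from the $N$th power of a supposedly extremal example. It deletes a fraction of order $N^{-1/2}$ of the regressors and loses only a fraction $O(1/N)$ of the variance.

### 3.3. Local-to-Zero Marginals

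Banerjee et al. (2025) exclude small nonzero marginals from their theory and examine them by simulation. In the worst case, allowing them changes the exponent. This is so even if the one marginal of interest is known to equal either $0$ or $c$.

**Proposition 5.** *Suppose Assumption 1 holds. Consider any test of $\alpha=0$ against $\{\alpha:|S_\alpha|\le s,\ \alpha_{k^{\rm top}}=c\}$ whose two worst-case error probabilities are at most $1/4$. If $1\le\ell\le M$, $r=\lfloor s/2^\ell\rfloor\ge1$ and $\binom M\ell\ge r^2$, then*
$$n\ge\frac{\sigma^2Kr^2}{2c^2}.$$
*Consequently, for every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that $n\ge\sigma^2Ks^{2-\varepsilon}/(32c^2)$ whenever $s\ge C_\varepsilon$ and $M\ge C_\varepsilon\log s$.*

Since $\vartheta\le1.55$, this exponent is strictly larger than the one under Assumption 2. The proof adapts the mixture argument for the sum of a sparse vector (Cai and Low, 2004; Collier, Comminges and Tsybakov, 2017).

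## 4. Conclusion

In a balanced Gaussian experiment with well-separated marginals, the cost of selection is governed by one quantity: the worst variance inflation among $s$ marginal regressors. This inflation is bounded by a power of $s$, however many arms there are, and the best such power exceeds one. Ascending selection pays it up to logarithmic factors, and no procedure avoids it.

The results have limits. We have not computed $\vartheta$, and we do not know whether 2 is the right exponent when small marginals are allowed. Unequal or sequential assignment may reduce the sample size. Finally, the gains concern trials with many arms. With three arms, as in Haryana, the factor $2^M$ is only eight.

## References

Banerjee, A., A. G. Chandrasekhar, S. Dalpath, E. Duflo, J. Floretta, M. O. Jackson, H. Kannan, F. Loza, A. Sankar, A. Schrimpf, and M. Shrestha (2025): "Selecting the Most Effective Nudge: Evidence from a Large-Scale Experiment on Immunization," *Econometrica*, 93, 1183–1223. arXiv:2104.09645.

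Cai, T. T., and M. G. Low (2004): "Minimax Estimation of Linear Functionals over Nonconvex Parameter Spaces," *Annals of Statistics*, 32, 552–576.

Collier, O., L. Comminges, and A. B. Tsybakov (2017): "Minimax Estimation of Linear and Quadratic Functionals on Sparsity Classes," *Annals of Statistics*, 45, 923–958.

De, A., M. Saks, and S. Tang (2016): "Noisy Population Recovery in Polynomial Time," arXiv:1602.07616.

Erginbas, Y. E., J. S. Kang, E. Polito, and K. Ramchandran (2026): "Adaptive Sparse Möbius Transforms for Learning Polynomials," arXiv:2602.06246.

Jia, J., and K. Rohe (2015): "Preconditioning the Lasso for Sign Consistency," *Electronic Journal of Statistics*, 9, 1150–1172.

Kane, D., and T. Tao (2017): "A Bound on Partitioning Clusters," arXiv:1702.00912.

Kang, J. S., Y. E. Erginbas, L. Butler, R. Pedarsani, and K. Ramchandran (2024): "Learning to Understand: Identifying Interactions via the Möbius Transform," *NeurIPS*.

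Kramer, P., E. H. Kennedy, and I. M. Opper (2026): "Causal Inference with High-Dimensional Treatments," arXiv:2602.21423.

Lovett, S., and J. Zhang (2015): "Improved Noisy Population Recovery, and Reverse Bonami–Beckner Inequality for Sparse Functions," *STOC*.

Rohe, K. (2014): "A Note Relating Ridge Regression and OLS p-Values to Preconditioned Sparse Penalized Regression," arXiv:1411.7405.

Shi, L., J. Wang, and P. Ding (2023): "Forward Selection and Post-Selection Inference in Factorial Designs," arXiv:2301.12045.

Stanley, R. P. (2012): *Enumerative Combinatorics*, Volume 1, 2nd ed., Cambridge University Press.

Venkateswaran, A., A. Sankar, A. G. Chandrasekhar, and T. H. McCormick (2024): "Robustly Estimating Heterogeneity in Factorial Data Using Rashomon Partitions," arXiv:2404.02141.

Wainwright, M. J. (2009): "Information-Theoretic Limits on Sparsity Recovery in the High-Dimensional and Noisy Setting," *IEEE Transactions on Information Theory*, 55, 5728–5741.

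Wigderson, A., and A. Yehudayoff (2012): "Population Recovery and Partial Identification," *FOCS*.

## Appendix A. Proofs

We repeatedly write $p=p_0+z_Mp_1$, where $p_0$ and $p_1$ are polynomials in $z_1,\dots,z_{M-1}$. Then
$$\operatorname{lead}(p)=\operatorname{lead}(p_1),\qquad\|p\|^2=\|p_0\|^2+\|p_0+p_1\|^2. \tag{A.1}$$

**Proof of Lemma 1.** The monomial $m_F=\prod_{i\notin F}z_i$ equals $\mathbf 1\{x\subseteq F\}$. Since $\sum_{x\subseteq F}(-1)^{|x|}=\mathbf 1\{F=\emptyset\}$, every multilinear polynomial satisfies
$$\operatorname{lead}(p)=\sum_x(-1)^{|x|}p(x).$$
Closure under intersection gives $m_F=\sum_{F'\in\mathcal F,\,F'\subseteq F}\mathbf 1_{\Pi_{F'}}$ for $F\in\mathcal F$. By induction on $|F|$, each $\mathbf 1_{\Pi_F}$ lies in the span of $\{m_{F'}:F'\in\mathcal F\}$.

The pools are disjoint, and they are nonempty because $F\in\Pi_F$. The polynomial $p=\sum_F(\mu_F/|\Pi_F|)\mathbf 1_{\Pi_F}$ therefore has at most $|\mathcal F|$ monomials, and
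$$\operatorname{lead}(p)=\|p\|^2=\sum_F\mu_F^2/|\Pi_F|.$$
This sum is positive because $\mu_\emptyset=1$. ∎

**Lemma A.1.** *$V_M(s)$ is nondecreasing in $M$ and in $s$. Moreover:*

1. *$V_{M+M'}(ss')\ge V_M(s)V_{M'}(s')$;*
2. *$V_M(s+1)\le2V_M(s)$;*
3. *$V_M(s)\ge s$ if $s\le2^M$.*

*Proof.* When polynomials in disjoint sets of variables are multiplied, so are their norms, their values of $\operatorname{lead}$, and their numbers of monomials. This gives part 1. Multiplying by $z_{M+1}$ gives monotonicity in $M$, and monotonicity in $s$ is immediate.

For part 2, let $p$ have exactly $s+1\ge2$ monomials. One of them omits a variable, which we may take to be $z_M$. Then $p_1$ has at most $s$ monomials, and (A.1) gives $\|p_1\|^2\le2\|p\|^2$. Thus $\operatorname{lead}(p)^2\le2V_{M-1}(s)\|p\|^2\le 2V_M(s)\|p\|^2$.

For part 3, list the subsets of $\{1,\dots,M\}$ by increasing size and let $\mathcal F$ be the first $s$. This family is closed under taking subsets, so every pool is a singleton. Apply Lemma 1. ∎

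**Proof of Proposition 1.** Example 1 gives $\vartheta>1.084$. For the upper bound, put $\theta=1.55=31/20$. We show by induction on $M$ that
$$\operatorname{lead}(p)^2\le s^\theta\|p\|^2$$
whenever $p$ has at most $s$ monomials. The case $M=0$ is trivial.

For the inductive step, we may assume that $\operatorname{lead}(p)=1$ and that $p$ has exactly $s$ monomials. If $p_0=0$, the claim follows from the hypothesis for $p_1$. Otherwise $p_0$ has $qs$ monomials and $p_1$ has $(1-q)s$, for some $q\in(0,1)$. Put
$$u=(1-q)^{-\theta},\qquad v=q^{-\theta},\qquad t=\operatorname{lead}(p_0).$$
Expanding the squares in (A.1) verifies the identity
$$\|p\|^2=\tfrac13\|p_1\|^2+\tfrac12\|p_0\|^2+\tfrac16\|3p_0+2p_1\|^2.$$
The last polynomial has at most $s$ monomials. Applying the hypothesis to all three terms gives
$$
\begin{aligned}
s^\theta\|p\|^2&\ge\frac u3+\frac{vt^2}2+\frac{(3t+2)^2}6\\
&=1+\frac{u-1}3+2t+\frac{v+3}2t^2\\
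&\ge1+\frac{u-1}3-\frac2{v+3}.
\end{aligned}
$$
It remains to check that $(u-1)(v+3)\ge6$. The binomial series for $u$ has positive coefficients, so
$$u-1\ge1.55q+1.97q^2+2.33q^3\ge\tfrac{18}{24}(2.06q)+\tfrac5{24}(9.45q^2)+\tfrac1{24}(55.9q^3).$$
The weighted inequality of arithmetic and geometric means gives
$$u-1\ge2.06^{18/24}\,9.45^{5/24}\,55.9^{1/24}\,q^{31/24}>3.24\,q^{31/24}.$$
The same inequality gives
$$v+3=\tfrac56(1.2v)+\tfrac16(18)\ge1.2^{5/6}\,18^{1/6}\,q^{-31/24}>1.88\,q^{-31/24}.$$
The product exceeds $3.24\cdot1.88>6$. This completes the induction, and so $\vartheta\le1.55$.

The bound $V_M(s)\le s^\vartheta$ holds by definition for $s\ge2$, and $V_M(1)=1$. Given $\varepsilon$, choose $m$ and $s_0\ge2$ with $V_m(s_0)\ge s_0^{\vartheta-\varepsilon}$. Let $j=\lfloor\log s/\log s_0\rfloor$. If $M\ge jm$, Lemma A.1 gives
$$V_M(s)\ge s_0^{j(\vartheta-\varepsilon)}\ge(s/s_0)^{\vartheta-\varepsilon}.$$
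Take $C_\varepsilon=\max\{m/\log s_0,\ s_0^\vartheta\}$. ∎

**Proof of Proposition 2.** Write $V=V_M(s)$ and $T=c^2/(8\tau^2)$. For each policy $k$, let
$$S_k=\{a\in S_\alpha:a\prec k\},\qquad I_k=\{i:k_i\ge2\}.$$
Every $a\in S_k$ agrees with $k$ outside $I_k$ and differs from $k$ somewhere in $I_k$.

*Step 1: reduction to fixed regressions.* Let $\widetilde\alpha_k$ be the coefficient on $X_k$ when $(\bar y_x)_{x\preceq k}$ is regressed on $\{X_a:a\in S_k\cup\{k\}\}$. The regressors are linearly independent, because $(X_a(x))_{a,x\preceq k}$ is triangular with unit diagonal. The regression is correctly specified. Hence $\widetilde\alpha_k\sim\mathcal N(\alpha_k,v_k\tau^2)$, where
$$\frac1{v_k}=\min\Big\{\sum_{x\preceq k}f(x)^2:\ f\in X_k+\operatorname{span}\{X_a:a\in S_k\}\Big\}. \tag{A.2}$$

Suppose $|\widetilde\alpha_k-\alpha_k|<c/2$ for every $k$. By induction along the visiting order, Algorithm 1 then runs exactly these regressions and returns every sign correctly. A standard normal $Z$ satisfies $\Pr(|Z|\ge t)\le e^{-t^2/2}$, so the failure probability is at most
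$$\sum_k\exp(-T/v_k). \tag{A.3}$$

*Step 2: two variance bounds.* Keep in (A.2) only the policies with $x_i=k_i-1+z_i$ for $i\in I_k$, where $z\in\{0,1\}^{I_k}$. On these policies, $X_a$ equals $\prod_{i\in I_k:\,a_i=k_i}z_i$. This is the full monomial only when $a=k$. Every $f$ in (A.2) thus restricts to a polynomial with at most $s+1$ monomials and with $\operatorname{lead}$ equal to one. By Lemma A.1,
$$v_k\le V_M(s+1)\le2V. \tag{A.4}$$

Say that $J\subseteq I_k$ *isolates* $k$ if no $a\in S_k$ agrees with $k$ on all of $J$. The set $I_k$ isolates $k$. Let $h(k)\le M$ be the least size of an isolating set.

For an isolating set $J$, let $\mathbf 1_E$ denote the indicator vector of $E\subseteq J$, and consider the contrast
$$\sum_{E\subseteq J}(-1)^{|E|}f(k-\mathbf 1_E).$$
It equals one for $f=X_k$ and zero for $f=X_a$ with $a\in S_k$. It therefore equals one for every $f$ in (A.2), and the Cauchy–Schwarz inequality gives
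$$v_k\le2^{h(k)}. \tag{A.5}$$

*Step 3: few policies are hard to isolate.* Fix an integer $h\ge1$, and put
$$\eta=s^{-1/h},\qquad d=\lfloor\eta^{-1}\log M\rfloor+1\le\eta^{-1}\log(eM).$$
We claim that at most $s^d$ policies have $h(k)=h+1$.

Take such a policy $k$. There is a nonempty $U\subseteq S_k$ such that, for every $i\in I_k$, at least $\eta|U|$ members of $U$ agree with $k$ on arm $i$.

To see this, suppose not. Starting from $U=S_k$, repeatedly choose an arm on which fewer than $\eta|U|$ members agree with $k$, and replace $U$ by those members. Since $s\eta^h=1$, the set is empty after at most $h$ steps. The chosen arms isolate $k$, which contradicts $h(k)=h+1$.

Now draw $d$ members of $U$ independently and uniformly. The probability that, on some arm of $I_k$, none of them agrees with $k$ is at most $Me^{-\eta d}<1$. Hence $k$ is the coordinatewise maximum of some $d$-tuple from $S_\alpha$. There are at most $s^d$ such tuples, which proves the claim.

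*Step 4: summation.* By (A.5), the policies with $h(k)\le1$ contribute at most $Ke^{-T/2}\le\delta/2$ to (A.3).

For the policies with $h(k)=h+1\ge2$, we claim that $v_k/\eta\le4V$. Put $L=\log_2s$.

- If $h\le L$, then $h+L/h\le1+L$. By (A.5) and Lemma A.1, $v_k/\eta\le2^{h+1+L/h}\le4s\le4V$.
- If $h>L$, then $1/\eta<2$, and (A.4) gives the claim.

By Step 3, these policies together contribute at most
$$s^d\exp\Big(-\frac T{4V\eta}\Big)\le\exp\left(-\frac1\eta\Big[\frac T{4V}-\log(eM)\log s\Big]\right)\le\frac\delta{eM}.$$
The last inequality holds because $\eta\le1$ and, by the condition on $n$, the bracket is at least $\log(eM/\delta)$. Summing over $1\le h\le M-1$ bounds (A.3) by $\delta/2+\delta/e<\delta$. ∎

**Proof of Proposition 3.** Write $V=V_M(s)$.

*Upper bound.* Put $w=V\log(es)$. Proposition 1 gives $\log w\le2.55\log(es)$. Since $\log(ey)\le y$ for $y>0$,
$$V\log(eM)\log(es)=w\log(eM/w)+w\log w\le M+2.55\,V\log^2(es).$$
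Also $M\le\log K$ and $\log(8K)\le3\log K$. With $\delta=1/4$, the maximum in Proposition 2 is therefore at most $128(\log K+V\log^2(es))$. Rounding $n$ up to a multiple of $K$ adds at most $K$.

*Lower bound.* Suppose a procedure recovers $S_\alpha$ with probability at least $3/4$ under every $\alpha$ satisfying Assumption 2. Put $t=c^2/\tau^2$. The Kullback–Leibler divergence between experiments with means $\beta$ and $\beta'$ is $\sum_k(\beta_k-\beta'_k)^2/(2\tau^2)$.

Let $p$ attain $V$, with $\operatorname{lead}(p)=1$. Regard its coefficients as a vector $\Delta$ of marginals on the top cube. Set $\alpha_a=c(1+\|\Delta\|_\infty)$ for $a\in S_\Delta\setminus\{k^{\rm top}\}$ and $\alpha_a=0$ elsewhere. Let $\alpha'=\alpha+c\Delta$.

Both vectors satisfy Assumption 2, and their supports differ at $k^{\rm top}$. The total variation distance between the two experiments must then be at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$. The divergence equals $t\|p\|^2/2=t/(2V)$, so $t\ge V\ge1$.

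Next, for each of the $2^M$ profiles, put a single marginal $c$ at the profile's highest policy. Each of these vectors changes only one mean, so it has divergence $t/2$ from $\alpha=0$. Under a uniform choice among them, the mutual information between the choice and the data is at most $t/2$. Fano's inequality gives
$$\frac14\ge1-\frac{t/2+\log2}{M\log2},\qquad\text{so}\qquad t\ge\Big(\frac{3M}2-2\Big)\log2\ge M-2.$$
Thus $M\le t+2\le3t$, and $M+V\le4t$. Substituting $t=c^2n/(\sigma^2K)$ finishes the proof. ∎

**Proof of Corollary 1.** In part 1, Proposition 1 gives $V_M(s)=s^{\vartheta+o(1)}$. Insert this and $\log K=M\log R$ into (1.1).

For part 2, combine (1.1) with $s\le V_M(s)\le s^{1.55}$. Sign consistency follows from Proposition 2 with $\delta=1/K$, since the required sample size is then $K^{1+o(1)}$. ∎

**Proof of Proposition 4.** Suppose $V:=V_M(s)=s^\vartheta$, and let $p$ attain this value with $\operatorname{lead}(p)=1$. Put $m=z_1\cdots z_M$ and $g=p-m$. Then $g$ has at most $s-1$ monomials, and $g\ne0$ because $V>1$.

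Let $E=\operatorname{span}\{m,g\}$, with the inner product of $\|\cdot\|$. Let $m^*,g^*\in E$ be the basis dual to $m,g$. On $E$ we have $\operatorname{lead}(f)=\langle m^*,f\rangle$. Every element of $E$ has at most $s$ monomials and $p\in E$, so $\|m^*\|^2=V$. Write $g^*=\lambda m^*+b$, where $b\ne0$ is orthogonal to $m^*$.

Let $N$ be a large multiple of $s$, and put $j=N(s-1)/s$. Regard $E^{\otimes N}$ as a space of polynomials in $MN$ variables. Its basis consists of the words of length $N$ in $m$ and $g$. The functional $\operatorname{lead}$ is the inner product with $w=(m^*)^{\otimes N}$.

Let $\Sigma$ be the sum of all words in $m^*$ and $g^*$ with exactly $j$ letters $g^*$. Define
$$f=w-\frac{\langle w,\Sigma\rangle}{\|\Sigma\|^2}\Sigma,\qquad\kappa=\frac{\langle w,\Sigma\rangle^2}{\|w\|^2\|\Sigma\|^2}.$$
Then $\operatorname{lead}(f)=\|f\|^2=V^N(1-\kappa)$.

The tensor $f$ is invariant under permutations of its $N$ factors. It therefore has the same coefficient on every word with $j$ letters $g$. These coefficients sum to $\langle\Sigma,f\rangle=0$, so all of them vanish. By Stirling's formula, the number of monomials in $f$ is at most
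$$s^N-\binom Nj(s-1)^j\le s^N\big(1-c_sN^{-1/2}\big)$$
for some $c_s>0$ and all large $N$.

If $\lambda=0$, then $\kappa=0$. Otherwise, expand $\Sigma$ in the mutually orthogonal words in $m^*$ and $b$. The word $w$ has coefficient $\binom Nj\lambda^j$. Each of the $N$ words with one letter $b$ has coefficient $\binom{N-1}{j-1}\lambda^{j-1}$. Keeping only these $N$ words in $\|\Sigma\|^2$ gives
$$\kappa\le\Big(\frac Nj\Big)^2\frac{\lambda^2V}{N\|b\|^2}=O(1/N).$$
Applying the definition of $\vartheta$ to $f$ now yields
$$s^{\vartheta N}\big(1-O(1/N)\big)\le s^{\vartheta N}\big(1-c_sN^{-1/2}\big)^\vartheta,$$
which is false for large $N$. ∎

**Proof of Proposition 5.** Choose $r^2$ distinct sets of $\ell$ arms, and divide them into $r$ groups of size $r$. Draw one set uniformly from each group, independently. For a drawn set $x$, the polynomial
$$\prod_{i\in x}(1-z_i)\prod_{i\notin x}z_i$$
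is the indicator of one policy in the top cube. It has $2^\ell$ monomials, and its $\operatorname{lead}$ is $(-1)^\ell$. Sum the $r$ drawn polynomials and multiply by $(-1)^\ell c/r$. The resulting vector of marginals has at most $r2^\ell\le s$ nonzero entries, and $\alpha_{k^{\rm top}}=c$.

Let $\Lambda$ be the likelihood ratio of this mixture to $\alpha=0$, and put $a=c^2/(r^2\tau^2)$. Distinct groups involve distinct policies, so $\Lambda$ factors over the groups. Two independent draws from one group coincide with probability $1/r$. Hence
$$\mathrm E_0\Lambda^2=\Big(1+\frac{e^a-1}r\Big)^r\le\exp(e^a-1).$$
The test forces the total variation distance between the mixture and the null to be at least $1/2$. This distance is at most $\frac12(\mathrm E_0\Lambda^2-1)^{1/2}$, so $\mathrm E_0\Lambda^2\ge2$. It follows that $a\ge\log(1+\log2)>1/2$, which is the first claim.

For the second claim, take $\ell=\lceil(\varepsilon/2)\log_2s\rceil$. If $M\ge2^{4/\varepsilon}\ell$, then
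$$\binom M\ell\ge(M/\ell)^\ell\ge s^2\ge r^2.$$
For large $s$, we also have $r\ge\lfloor s^{1-\varepsilon/2}/2\rfloor\ge s^{1-\varepsilon/2}/4$. Substituting into the first claim gives the result. ∎
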